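# THE SIZE OF THE CONE SPECTRUM RELATIVE TO PRODUCTS OF LORENTZ CONES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $K$ be a product of $r$ Lorentz cones of dimensions $n_1,\dots,n_r$, and put
$$T=\sum_{i=1}^r(3n_i-2)\prod_{j\ne i}2n_j .$$
We prove that every symmetric matrix, and every matrix outside a proper algebraic set, has at most $T$ eigenvalues relative to $K$. For general matrices this bound is always sharp up to an absolute constant. It is asymptotically exact whenever $r+\min_i n_i\to\infty$: an open set of matrices then has $(1-o(1))T$ eigenvalues. For symmetric matrices the bound is sharp up to a factor $O(\log 2r)$, provided that some factor of $K$ has dimension between $3$ and a fixed constant.

*Key words and phrases.* Lorentz cone, cone spectrum, eigenvalue complementarity, algebraic degree, real solutions.

## 1. INTRODUCTION

Let $K=K^{n_1}\times\cdots\times K^{n_r}\subseteq\mathbb R^n$, where $n=n_1+\cdots+n_r$ and
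$$K^{n_i}:=\{(t_i,v_i)\in\mathbb R\times\mathbb R^{n_i-1}\mid t_i\ge\|v_i\|\}$$
is a Lorentz cone. The *cone spectrum* $\sigma(A,K)$ of a real $n\times n$ matrix $A$ consists of the real $\lambda$ for which some $x\neq0$ satisfies
$$x\in K,\qquad y:=Ax-\lambda x\in K,\qquad \langle x,y\rangle=0. \tag{1.1}$$
Cone-constrained eigenvalue problems occur in the stability analysis of contact problems [10], and Newton-type methods for (1.1) are studied in [1, 2]. These methods find one eigenvalue at a time, so it is important to know how many there can be.

Two extreme cases have received most of the attention. For the orthant $\mathbb R^n_+$ there are at most $n2^{n-1}$ eigenvalues, and at most $2^n-1$ if $A$ is symmetric; examples with $3(2^{n-1}-1)$ eigenvalues are known (see [11, 13]). For a single Lorentz cone, Seeger and Torki [12] described the spectrum, which may contain an interval when $A$ is asymmetric. From that description Chen and Pan [2, Lemma 2.3] derived the bounds $3n-2$ for symmetric matrices and $6n-5$ for asymmetric matrices with finite spectrum. On products they gave bounds for block diagonal matrices, where the counts simply add, and they closed their paper by asking for better estimates.

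When $A$ couples the factors, even the finiteness of the spectrum of a symmetric matrix was open until recently. Nishijima [8] settled this by showing that a bound independent of the matrix exists for every cone definable in an o-minimal structure.

In this paper we determine the size of the spectrum for coupled problems. Let $N(K)$ be the largest integer such that all matrices in some nonempty open set have at least that many eigenvalues. Let $N_{\rm sym}(K)$ be the maximum of $|\sigma(A,K)|$ over all symmetric $A$. Put
$$P:=\prod_{i=1}^r2n_i,\qquad T:=P\sum_{i=1}^r\frac{3n_i-2}{2n_i}, \tag{1.2}$$
so that $rP/2\le T<3rP/2$. We prove that $N(K)\le T$ and $N_{\rm sym}(K)\le T$ (Theorem 3.3), and that
$$N(K)=(1-o(1))\,T\qquad\text{as}\quad r+\min_i n_i\to\infty \tag{1.3}$$
(Theorem 4.6). For example, $N(K)\sim 7r\,6^{r-1}$ for $r$ three-dimensional cones, while $N(K)\sim\frac{3r}{2}\prod_i 2n_i$ for a fixed number of large cones. The number $T$ counts the *complex* solutions of the equations behind (1.1). Thus (1.3) says that nearly all these solutions can be real and satisfy all the cone inequalities at once.

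For symmetric matrices we show that $N_{\rm sym}(K)\ge P-1$. This is the exact value when $K$ is polyhedral, since $K$ is then isometric to an orthant and $P=2^n$. One curved factor changes the order of magnitude. If $n_1\ge3$ and $r$ is large, then $N_{\rm sym}(K)$ is at least a constant times $rP/(n_1\log r)$ (Theorem 5.1).

Several ingredients are classical. Secular equations on a sphere go back to Forsythe and Golub [4]. A product formula of the form $\prod 2n_i$ was obtained by Chu and Watterson [3] for the multivariate eigenvalue problem. Proposition 3.2 uses deformation to the normal cone [5]. Proposition 4.5 borrows the baby-step giant-step evaluation of polynomials of Paterson and Stockmeyer [9], and the usual way of attaining Descartes' bound with widely separated coefficients.

Section 2 describes the algebraic systems associated with (1.1), and Section 3 counts their solutions. Section 4 constructs matrices with many eigenvalues. Section 5 treats symmetric matrices, and Section 6 lists what remains open.

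We write $x=(x_1,\dots,x_r)$ with $x_i=(t_i,v_i)$, and call $t_i$ the *axis* coordinate and $v_i$ the *tail* of $x_i$. The vector $e_i\in\mathbb R^n$ is the unit vector of the coordinate $t_i$. We put $e=\sum_ie_i$ and $m_i=n_i-1$. The product $x\cdot y=x^Ty$ is bilinear also for complex vectors. An *eigenpair* is a solution $(\lambda,x)$ of (1.1) with $e\cdot x=1$. It is determined by $x$, since $\lambda=x\cdot Ax/x\cdot x$.

## 2. PRELIMINARIES

A *type* is a partition $\omega=(J_I,J_B,J_0)$ of $\{1,\dots,r\}$ with $J_I\cup J_B\neq\emptyset$ and $n_i\ge2$ for $i\in J_B$. Let $Y_\omega$ be the set of $z=(x,y,\lambda)\in\mathbb C^n\times\mathbb C^n\times\mathbb C$ such that $e\cdot x=1$ and

- $y_i=0$ for $i\in J_I$;
- $x_i=0$ for $i\in J_0$;
- $x_i=t_i(1,u_i)$ and $y_i=(\lambda-\mu_i)t_i(1,-u_i)$ for $i\in J_B$, where $t_i\ne0$, $u_i\cdot u_i=1$ and $\mu_i\in\mathbb C$.

This is a smooth quasi-affine variety of pure dimension $n$. Define
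$$F_A(z):=Ax-\lambda x-y,\qquad Z_\omega(A):=\{z\in Y_\omega\mid F_A(z)=0\}.$$
For $i\in J_B$, the $i$th block of the equation $F_A=0$ reads
$$(Ax)_i=\big((2\lambda-\mu_i)t_i,\ \mu_iv_i\big). \tag{2.1}$$
Every eigenpair gives a real point of some $Z_\omega(A)$: put $i$ in $J_I$, $J_B$ or $J_0$ according as $x_i$ is an interior point, a nonzero boundary point, or zero.

On $Y_\omega$ we have $y\cdot dx=x\cdot dy=0$, because $u_i\cdot u_i=1$ and $u_i\cdot du_i=0$. Suppose that $A$ is symmetric and $z(\varepsilon)\in Z_\omega(A+\varepsilon E)$ is a differentiable curve. Differentiating the equation at $\varepsilon=0$ and multiplying by $x$ gives
$$\lambda'(0)\,x\cdot x=x\cdot Ex. \tag{2.2}$$

We call an eigenpair of type $\omega$ *regular* if the derivative of $F_A:Y_\omega\to\mathbb C^n$ is invertible there and strict complementarity holds. The latter means that $x_i$ is interior for $i\in J_I$, that $y_i$ is interior for $i\in J_0$, and that $t_i>0$ and $\lambda>\mu_i$ for $i\in J_B$.

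**Lemma 2.1.** *If $A$ has $k$ regular eigenpairs, then $N(K)\ge k$. If $A$ is also symmetric, then $N_{\rm sym}(K)\ge k$.*

*Proof.* By the implicit function theorem, the eigenpairs extend to real analytic eigenpairs $(\lambda_a,x^a)$, $a=1,\dots,k$, on a ball around $A$. The derivative of $\lambda_a$ at $A$ has the form $E\mapsto p^a\cdot Ex^a$, and the choice $E=I$ shows that $p^a\ne0$. For $a\neq b$ the vectors $x^a,x^b$ are not proportional, so $\lambda_a-\lambda_b$ is not identically zero. Hence the $k$ eigenvalues are distinct on a dense open subset of the ball. If $A$ is symmetric, (2.2) shows that the derivatives already differ in a symmetric direction, and the same argument applies within the symmetric matrices. $\square$

We also need four standard facts about complex varieties; see [7].

- **(A1)** A morphism from a variety of dimension $k$ to $\mathbb C^k$ has finite fibers of constant cardinality over a nonempty Zariski open set.
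- **(A2)** On a variety of pure dimension $k$, each component of the zero set of $l$ regular functions has dimension at least $k-l$.
- **(A3)** A constructible set of dimension $k$ in an affine space meets a general affine subspace of codimension $k$ in a finite nonempty set.
- **(A4)** A nonconstant regular function on an irreducible curve is an open map in the Euclidean topology.

## 3. UPPER BOUNDS

For a type $\omega$, put
$$\nu_\omega:=|J_B|+\sum_{i\in J_I}n_i,\qquad d_\omega:=\nu_\omega\prod_{i\in J_B}2m_i .$$
Summing separately the contribution of each index $i$ to $\nu_\omega$, we obtain
$$\sum_\omega d_\omega=\sum_{i=1}^r(2m_i+n_i)\prod_{j\ne i}(2m_j+2)=T. \tag{3.1}$$

**Proposition 3.1.** *There is a nonempty Zariski open set $U_\omega\subseteq\mathbb C^{n\times n}$ such that $|Z_\omega(A)|=d_\omega$ for all $A\in U_\omega$.*

*Proof.* The variety $\{(A,z)\mid z\in Z_\omega(A)\}$ is an affine bundle of rank $n^2-n$ over $Y_\omega$, so it has dimension $n^2$. By (A1), it suffices to prove the count in a Euclidean neighborhood of one matrix $A_0$.

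For $i\in J_B$, take
$$D_i={\rm diag}(1,\dots,m_i),\qquad c_i=\varepsilon(1,\dots,1)^T, \tag{3.2}$$
with $\varepsilon>0$ small. The system
$$(\mu I-D_i)u=c_i,\qquad u\cdot u=1 \tag{3.3}$$
reduces to $\varepsilon^2\sum_j(\mu-j)^{-2}=1$. It has exactly $2m_i$ solutions, all real and simple, with $\mu$ close to $j\pm\varepsilon$.

Let $\xi\in\mathbb C^{\nu_\omega}$ collect the $t_i$ with $i\in J_B$ and all coordinates of the $x_i$ with $i\in J_I$. Define $A_0$ as follows. The tail of $(A_0x)_i$ is $c_it_i+D_iv_i$ for $i\in J_B$. The coordinates of $A_0x$ in the positions of $\xi$ form a vector $G\xi$. All other coordinates vanish.

By (2.1), the equations of $Z_\omega(A_0)$ are (3.3) for each $(\mu_i,u_i)$, together with
$$\big(G+{\rm diag}(\mu,0)\big)\xi=\lambda\Delta\xi . \tag{3.4}$$
Here $\Delta$ is diagonal, with entries $2$ on $J_B$ and $1$ elsewhere. The remaining equations only determine $y_i$ for $i\in J_0$.

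Choose $G_0$ with simple eigenvalues and a basis of entrywise positive eigenvectors, and let $G$ be a large multiple of $\Delta G_0$. For each of the finitely many choices of $\mu$, problem (3.4) then has $\nu_\omega$ simple eigenvalues. Its eigenvectors have no zero coordinate and satisfy $\sum t_i\ne0$. Thus $Z_\omega(A_0)$ consists of $d_\omega$ points. The derivative of $F_{A_0}$ is invertible at each of them, since the system is triangular with simple solutions.

It remains to exclude additional solutions for nearby matrices. Let $A^k\to A_0$ and $z^k\in Z_\omega(A^k)$. Rescale $(x^k,y^k)$ so that $\|x^k\|=1$, and pass to a subsequence with $x^k\to\bar x$. We drop the index $k$. For $i\in J_B$,
$$\mu_iv_i=c_it_i+D_iv_i+o(1),\qquad |t_i|^2=|v_i\cdot v_i|\le\|v_i\|^2 .$$
If $\bar x_i=0$, these relations give $\mu_it_i\to0$. If $\bar x_i\ne0$, then $\bar v_i\ne0$ and $\mu_i$ converges. In that case $\bar t_i\neq0$, because no eigenvector $v$ of $D_i$ satisfies $v\cdot v=0$. So the limit of $(\mu_i,u_i)$ solves (3.3).

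It follows that $\bar\xi\ne0$. Since (3.4) holds up to $o(1)$, the numbers $\lambda$ converge. The limit $\bar\xi$ solves (3.4), where we take any root $\mu_i$ of (3.3) for the indices with $\bar x_i=0$. By the choice of $G$, there are no such indices and $e\cdot\bar x\ne0$. Hence, in the original normalization, the subsequence converges in $Y_\omega$ to a point of $Z_\omega(A_0)$. The implicit function theorem now shows that $|Z_\omega(A)|=d_\omega$ for all $A$ near $A_0$. $\square$

Symmetric matrices need not lie in $U_\omega$. The next result holds without any genericity assumption.

**Proposition 3.2.** *For every $A\in\mathbb C^{n\times n}$, the variety $Z_\omega(A)$ has at most $d_\omega$ irreducible components.*

*Proof.* First, a point of $Z_\omega(A)$ is determined by $x$. Indeed, two points with the same $x$ satisfy $(\lambda-\lambda')x=y'-y$. If some $i$ lies in $J_B$, then $\lambda=\lambda'$ because $(1,u_i)$ and $(1,-u_i)$ are independent. Otherwise the same follows from a nonzero block $x_i$ with $i\in J_I$.

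Fix a component $Z'$, and let $Y'$ be $Y_\omega$ with all other components of $Z_\omega(A)$ removed. Let $X$ be the closure in $Y'\times\mathbb C^n\times\mathbb C$ of
$$\{(z,w,\varepsilon)\mid \varepsilon\ne0,\ F_A(z)+\varepsilon w=0\}.$$
It has pure dimension $n+1$, and none of its components lies in $\{\varepsilon=0\}$. The slice $X_0=X\cap\{\varepsilon=0\}$ contains $(z,0,0)$ for every $z\in Z'\cap Y'$. By (A2) it has dimension $n$, and it lies over $Z'\cap Y'$.

By the first paragraph, the map $(z,w,0)\mapsto(x,w)$ is injective on $X_0$. Its image is therefore a constructible set of dimension $n$ in the affine space $\{e\cdot x=1\}\times\mathbb C^n$. A general affine subspace of codimension $n$ in this space is the graph $w=Ex$ of a general matrix $E$. By (A3), the set $X_0\cap\{w=Ex\}$ is finite and contains a point $(z',w',0)$.

By (A2), the variety $X\cap\{w=Ex\}$ contains an irreducible curve through this point. The function $\varepsilon$ is nonconstant on it, because the slice $\varepsilon=0$ is finite. The points of the curve satisfy $F_{A+\varepsilon E}(z)=0$. By (A4), any given neighborhood of $z'$ therefore meets $Z_\omega(A+\varepsilon E)$ for all small $\varepsilon$.

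Choose one $E$ that is general for all components and satisfies $A+E\in U_\omega$. Then $A+\varepsilon E\in U_\omega$ for all but finitely many $\varepsilon$. Different components give different points $z'$, so Proposition 3.1 bounds their number by $d_\omega$. $\square$

**Theorem 3.3.** *The inequality $|\sigma(A,K)|\le T$ holds for every symmetric matrix $A$, and for every $A$ outside a proper algebraic subset of $\mathbb R^{n\times n}$. Moreover, every real matrix has at most $T$ regular eigenpairs.*

*Proof.* For real $A\in\bigcap_\omega U_\omega$, apply Proposition 3.1 and (3.1). For arbitrary $A$, a regular eigenpair is an isolated point of some $Z_\omega(A)$, so Proposition 3.2 gives the last assertion.

Let $A$ be symmetric, and consider a component of $Z_\omega(A)$ containing a real point. The function $x\cdot x$ does not vanish identically on it. By (2.2) with $E=0$, we have $d\lambda=0$ on a dense open subset of its smooth part. So $\lambda$ is constant on the component, and Proposition 3.2 again gives the bound. $\square$

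## 4. SHARPNESS RESULTS

We construct matrices whose diagonal blocks interact only through the axis coordinates. Problem (1.1) then becomes a problem about a network of scalar rational functions.

**4.1. Blocks and networks.** For a real matrix of order $m+1$,
$$A_*=\begin{bmatrix}a&b^T\\ c&D\end{bmatrix},$$
put $\chi(\mu)=\det(\mu I-A_*)$, $q(\mu)=\det(\mu I-D)$ and $u(\mu)=(\mu I-D)^{-1}c$. The Schur complement formula gives
$$\mu-a-b\cdot u(\mu)=\chi(\mu)/q(\mu). \tag{4.1}$$
We call $A_*$ a *full block* if $\|u(\mu)\|=1$ at $2m$ distinct real points $\mu_1,\dots,\mu_{2m}$ with $q(\mu_k)\ne0$. In that case
$$q(\mu)^2-\|q(\mu)u(\mu)\|^2=\prod_k(\mu-\mu_k).$$
Hence these roots are simple. Also $q(\lambda)\neq0$ and $\|u(\lambda)\|<1$ whenever $\lambda$ exceeds the *threshold* $\max_k\mu_k$. A matrix of order one is full, with $q=1$ and threshold $-\infty$.

A full block has $2m+2$ *states*, each with a rational *gain* $\gamma(\lambda)$:

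- the zero state, with $\gamma=0$;
- the interior state, with $\gamma=q/\chi$;
- the boundary states $k=1,\dots,2m$, with
$$\gamma(\lambda)=\frac1{2(\lambda-\theta_k)},\qquad \theta_k:=\mu_k-\frac{\chi(\mu_k)}{2q(\mu_k)}. \tag{4.2}$$

Given full blocks $A_i$ of orders $n_i$ and a real $r\times r$ matrix $C$, we form
$$A={\rm diag}(A_1,\dots,A_r)+\sum_{i,j}C_{ij}e_ie_j^T. \tag{4.3}$$
With $t=(t_1,\dots,t_r)$, the number $(Ct)_i$ is the *input* of block $i$. A *configuration* is a choice of one state for each block, so there are $P$ configurations. For a given configuration, $\Gamma(\lambda)$ denotes the diagonal matrix of its gains.

**Lemma 4.1.** *Fix a configuration. Suppose that $\lambda$ exceeds all thresholds, is not a pole of $\Gamma$, and is a simple zero of $\det(I-\Gamma C)$. Suppose also that a nonzero null vector $t$ of $I-\Gamma(\lambda)C$ satisfies $t_i>0$ for all nonzero states and $(Ct)_i>0$ for all zero states. Then (4.3) has a regular eigenpair with eigenvalue $\lambda$. Different configurations give different eigenpairs.*

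*Proof.* Normalize $t$ by $\sum t_i=1$. Take $x_i=0$, $x_i=t_i(1,u(\lambda))$ or $x_i=t_i(1,u(\mu_k))$ according to the state of block $i$, and consider $F_A=0$ for the corresponding type.

In a boundary block, the tail equation is $(\mu I-D)u=c$ with $u\cdot u=1$. It involves no other unknown and has the simple solution $(\mu_k,u(\mu_k))$. In an interior block, the tail equation determines $v_i=t_iu(\lambda)$. In a zero block, the equations determine $y_i=((Ct)_i,0)$.

After these eliminations, (2.1) and (4.1) turn the remaining equations into
$$t=\Gamma(\lambda)Ct,\qquad \sum t_i=1 .$$
This system has an invertible Jacobian in $(t,\lambda)$, since the zero of the determinant is simple. The sign and threshold assumptions give strict complementarity. Finally, the states can be read off from $x$. $\square$

We use two kinds of full blocks. A *small block* is $\eta$ times the symmetric block with $a=0$, $b=c$, and $c,D$ as in (3.2). In order one it is the zero matrix. As $\eta\downarrow0$, its threshold is at most $O(\eta)$, and its zero, boundary and interior gains tend to
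$$0,\qquad \frac1{2\lambda},\qquad \frac1\lambda, \tag{4.4}$$
respectively. The convergence is locally uniform on $(0,\infty)$, together with all derivatives. The second kind of block has a prescribed characteristic polynomial.

**Lemma 4.2.** *Let $m\ge2$ and $M,\eta>0$, and let $\chi$ be a real monic polynomial of degree $m+1$. There is a full block with characteristic polynomial $\chi$ and*
$$q(\mu)=\begin{cases}(\mu^2+1)^{m/2}&\text{if $m$ is even},\\ (\mu+1)(\mu^{m-1}+M)&\text{if $m$ is odd},\end{cases}$$
*for which all $\mu_k$ lie in $(-\eta,\eta)$, except that $\mu_1=-2$ when $m$ is odd.*

*Proof.* Put $g_0=\mu^{2m}$ for even $m$ and $g_0=(\mu+2)\mu^{2m-1}$ for odd $m$. Then $q^2-g_0$ equals, respectively,
$$(\mu^2+1)^m-\mu^{2m}\qquad\text{or}\qquad \mu^{2m-2}+(\mu+1)^2(2M\mu^{m-1}+M^2).$$
Both polynomials are positive on $\mathbb R$ and have degree exactly $2m-2$. Split the multiple root $0$ of $g_0$ into distinct small real roots with sum zero, and call the resulting monic polynomial $g$. Then $p=q^2-g$ is still positive and of degree $2m-2$.

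Let $\psi(\mu)=(1,\mu,\dots,\mu^{m-1})^T$. For small $\delta>0$, the polynomial $p-\delta\|\psi\|^2$ is nonnegative, and hence a sum of squares. So $p$ has a positive definite Gram matrix, that is, $p=\|R\psi\|^2$ with $R$ invertible.

Let $D_0$ be the companion matrix satisfying $(\mu I-D_0)\psi=q\,c_0$, where $c_0=(0,\dots,0,1)^T$. Take $D=RD_0R^{-1}$ and $c=Rc_0$. Then $u=R\psi/q$ and $q^2(1-\|u\|^2)=g$. At the roots of $g$ we have $q^2=p>0$, so the block is full. Finally, $\mu q-\chi$ has degree at most $m$ and can be written as $aq+b\cdot R\psi$. By (4.1), these $a$ and $b$ give the characteristic polynomial $\chi$. $\square$

Small blocks alone give a first lower bound.

**Proposition 4.3.** *For every $K$, both $N(K)$ and $N_{\rm sym}(K)$ are at least $P-1$.*

*Proof.* Use small blocks and $C_{ij}=1$ for all $i,j$, so that $A$ is symmetric. Then $\det(I-\Gamma C)=1-\sum_i\gamma_i$. Unless all states are zero, this tends to $1-h/\lambda$ with $h\ge1/2$. For small $\eta$ it has a simple zero near $h$, with null vector $t_i=\gamma_i(\lambda)$ and all inputs equal to $1$. Apply Lemmas 4.1 and 2.1. $\square$

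**4.2. Large factors.** When the factors are large, weak coupling produces almost all of the $T$ eigenvalues.

**Proposition 4.4.** *If all $n_i\ge3$, then*
$$N(K)\ge\sum_{i=1}^r(3n_i-4)\prod_{j\ne i}(2n_j-3)\ge\Big(1-\frac32\sum_{i=1}^r\frac1{n_i}\Big)T.$$

*Proof.* Build block $i$ by Lemma 4.2 with $M=1$. Choose $\chi$ with $n_i-1$ simple roots in $(i,i+1)$, and choose its last root, different from these, so that $-\chi(0)/(2q(0))\in(i,i+1)$. By (4.2), for small $\eta$ at least $2n_i-3$ boundary states have their pole in $(i,i+1)$. Retain exactly that many.

Put $C=\varepsilon S$, where $S_{ji}=1$ for $j\le i$ and $S_{ji}=-1$ for $j>i$. Fix $i$, and give each block $j\ne i$ a retained boundary state. For block $i$, choose either a retained boundary state and its pole $\rho$, or the interior state and one of its $n_i-1$ prescribed poles $\rho$. There are $3n_i-4$ such choices.

Divide row $i$ of $I-\varepsilon\Gamma S$ by $\gamma_i$. The resulting matrix is analytic near $(\lambda,\varepsilon)=(\rho,0)$. At $\varepsilon=0$ its determinant is $1/\gamma_i$, which has a simple zero at $\rho$. For small $\varepsilon>0$ there is therefore a simple real zero $\lambda$ near $\rho$, with a null vector satisfying
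$$t_i=1,\qquad t_j=\varepsilon\gamma_j(\rho)S_{ji}+O(\varepsilon^2)\quad(j\ne i).$$
Both $\gamma_j(\rho)$ and $S_{ji}$ have the sign of $i-j$, so $t_j>0$. Row $i$ gives $1/\gamma_i(\lambda)=\varepsilon+O(\varepsilon^2)$, so $\lambda$ is not a pole. Lemmas 4.1 and 2.1 give the first inequality. The second follows from $(3n_i-4)/(3n_i-2)\ge1-3/(2n_i)$. $\square$

**4.3. Many factors.** The preceding construction loses a few states in each block, and these losses multiply. The next construction uses all $2n_i$ states of each block.

**Proposition 4.5.** *As $r\to\infty$, uniformly in $n_1,\dots,n_r$,*
$$N(K)\ge\big(1-O(r^{-1/3}\log r)\big)T.$$

*Proof.* The cone $K^2$ is isometric to $K^1\times K^1$, and this replacement changes neither $T$ nor $N(K)$. So we may assume that no $n_i$ equals $2$. Let $r$ be large, and set
$$W=\lceil r^{2/3}\rceil,\qquad H=\lceil2\log_2r\rceil,\qquad G=\lfloor (r-2WH)/W\rfloor .$$
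The first $GW$ blocks are called *main* blocks. We divide them into $G$ consecutive groups of size $W$. All other blocks are small blocks with parameter $\eta$.

*Step 1: the main blocks.* For a main block $i$, put $\ell_i=2\lfloor(n_i-1)/2\rfloor$. Choose a set $R_i\subset(i,i+1)$ of $\ell_i$ points, and let
$$\chi_i(\lambda)=\lambda^{n_i-\ell_i}\prod_{\rho\in R_i}(\lambda-\rho).$$
If $n_i=1$, take the zero block. Otherwise apply Lemma 4.2 to $\chi_i$. When $n_i$ is even, use $M=(\chi_i(-2)-2^{n_i})/4$, which is positive because $\ell_i\ge2$. Then $q(-2)=-\chi_i(-2)/4$, so the exceptional root $\mu_1=-2$ has $\theta_1=0$ by (4.2).

Since $\chi_i(0)=0$, all the other $\theta_k$ tend to $0$ with $\eta$. Thus every boundary gain tends to $1/(2\lambda)$. The interior gain does not depend on $\eta$. It is positive on $(0,\infty)\setminus(i,i+1)$, since $\ell_i$ is even, and it has a simple pole at each point of $R_i$.

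Until Step 5 we replace all gains by their limits as $\eta\downarrow0$. The *order* of a state of a main block is the order of the pole of its gain at $0$. It is $0$ for the zero state, $1$ for a boundary state, and $n_i-\ell_i\in\{1,2\}$ for the interior state. For a uniformly random state, the mean order is
$$a_i=\frac{3n_i-2-\ell_i}{2n_i}\in[1/2,1]. \tag{4.5}$$

*Step 2: good configurations.* Put $\delta=2\sqrt{W\ln r}$. Let $L_g$ be the largest even integer not exceeding $\sum_i a_i-\delta$, where $i$ runs over group $g$. For large $r$ we have $2\le L_g\le W$. Put $L=\max_gL_g$.

From the small blocks, form disjoint *cells*
$$Q_1^+,\dots,Q_{L-1}^+,\qquad Q_1^-,\dots,Q_L^-,$$
each consisting of $H$ blocks. For a configuration, let $k_g$ be the sum of the orders in group $g$. Call the configuration *good* if $k_g\ge L_g$ for every $g$ and every cell contains a nonzero state.

In a uniformly random configuration the orders are independent and lie in $[0,2]$. Hoeffding's inequality [6] gives
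$$\Pr(k_g<L_g)\le\exp\big(-\delta^2/(2W)\big)=r^{-2}.$$
A cell has only zero states with probability at most $2^{-H}\le r^{-2}$. Hence the proportion $\pi$ of good configurations is $1-O(1/r)$.

*Step 3: the network.* List the pairs $(g,l)$ with $1\le g\le G$ and $1\le l\le L_g$ in lexicographic order, followed by the pair $(G+1,1)$. Number them $j=1,\dots,J$, where $J=1+\sum_gL_g$. Give the $j$th pair the sign $(-1)^{j-1}$, which equals $(-1)^{l-1}$ because all $L_g$ are even. Attach to it a coefficient $\beta_j>0$, to be chosen in Step 4.

The *output* of a cell is the sum of the $t_i$ over its blocks. Let $s$ be the output of $Q_1^+$ minus the output of $Q_1^-$, and put
$$S_g=s+t_1+\cdots+t_{(g-1)W}.$$
We define $C$ by specifying the inputs.

- Main block $i$ receives $s+t_1+\cdots+t_{i-1}$.
- Each block of $Q_l^\pm$ receives the output of $Q_{l+1}^\pm$, if that cell exists. It also receives $\beta_jS_g$ for every pair $j=(g,l)$ with this second index $l$ and with sign $\pm$.
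- Every remaining block receives $s$.

If $s$ is regarded as an external parameter, the network has no cycles. Thus $C=C_0+wb^T$, where $s=b\cdot t$ and $C_0$ is strictly triangular after reordering. Setting $s=1$ and solving successively gives $t(\lambda)=(I-\Gamma C_0)^{-1}\Gamma w$. With $f(\lambda)=b\cdot t(\lambda)$, we have
$$\det(I-\Gamma C)=1-f .$$
Moreover $S_g=\prod_{i\le(g-1)W}(1+\gamma_i)$. Let $h_l^\pm$ be the sum of the gains in $Q_l^\pm$. Then
$$f-1=\sum_{j=0}^J(-1)^{j-1}\beta_j\varphi_j,\qquad \varphi_{(g,l)}=h_1^\pm\cdots h_l^\pm\prod_{i\le(g-1)W}(1+\gamma_i), \tag{4.6}$$
where $\beta_0=\varphi_0=1$ and $\pm$ is the sign of the pair. The functions $\varphi_j$ do not depend on the coefficients $\beta_j$.

In a good configuration each $h_l^\pm$ is a positive multiple of $1/\lambda$. So $\varphi_{(g,l)}$ is positive on $(0,1)$ and has a pole of order $k_1+\cdots+k_{g-1}+l$ at $0$. These orders increase strictly with $j$, because $k_g\ge L_g$. Therefore
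$$\varphi_j/\varphi_{j-1}\to+\infty\qquad\text{as }\lambda\downarrow0. \tag{4.7}$$

*Step 4: the coefficients.* For each $\rho\in R_i$, choose a nearby point $\rho'\in(i,i+1)$ on the side of $\rho$ where the interior gain of block $i$ is positive. Take the intervals with endpoints $\rho,\rho'$ to be pairwise disjoint. Write
$$\kappa_j=\frac{\beta_j\varphi_j}{\beta_{j-1}\varphi_{j-1}} .$$

Start with $\lambda_0=1/2$. For $j=1,\dots,J$, make the following two choices, simultaneously for the finitely many good configurations.

1. Choose $\beta_j$ so small that $\kappa_j<1/3$ at $\lambda_0,\dots,\lambda_{j-1}$, at every $\rho'$, and at every $\rho$ where the rational function $\kappa_j$ is finite.
2. By (4.7), choose $\lambda_j\in(0,\lambda_{j-1})$ so small that $\kappa_1,\dots,\kappa_j>3$ at $\lambda_j$.

At $\lambda_j$, the $j$th term of (4.6) exceeds the sum of the absolute values of all the others. Hence $f-1$ changes sign on each of the $J$ intervals $[\lambda_j,\lambda_{j-1}]$.

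Now suppose that a main block $i$ of group $g$ is in its interior state, and let $\rho\in R_i$. At $\rho'$ the term $j=0$ dominates, so $f(\rho')<1$. The factor $1+\gamma_i$ occurs in $\varphi_j$ exactly from the pair $(g+1,1)$ onward, and that pair has positive sign. As $\lambda$ approaches $\rho$ from the side of $\rho'$, its term tends to $+\infty$ and exceeds twice the sum of the later terms in absolute value. The earlier terms stay bounded. So $f-1$ changes sign on a compact interval between $\rho'$ and $\rho$ that does not contain $\rho$.

A good configuration thus has
$$J+\sum_{i\ \text{main and interior}}\ell_i \tag{4.8}$$
intervals of sign change, with disjoint interiors. On each of them, all nonzero states have finite positive gains. Consequently all inputs computed with $s=1$ are positive there.

*Step 5: the count.* For small $\eta>0$, these sign changes and inequalities also hold for the true gains, and all the intervals lie above the thresholds. Multiply $b$ by a number close to $1$ so that $1$ is not a critical value of any of the finitely many rational functions $f$. Each interval then contains a simple zero of $1-f$, at which $t(\lambda)$ is a null vector of $I-\Gamma C$. By Lemma 4.1, a good configuration yields at least (4.8) regular eigenpairs.

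The interior state of a main block has the largest order among its states. Conditioning on this state therefore does not decrease the probability of being good. Summing (4.8) over the good configurations, and using Lemma 2.1 and (4.5), we obtain
$$N(K)\ge\pi P\Big(\sum_gL_g+\sum_{i\le GW}\frac{\ell_i}{2n_i}\Big)\ge\pi P\Big(\sum_{i\le GW}\frac{3n_i-2}{2n_i}-G(\delta+2)\Big).$$
Both $r-GW$ and $G(\delta+2)$ are $O(r^{2/3}\log r)$, and each summand in (1.2) lies in $[1/2,3/2)$. The assertion follows. $\square$

**Theorem 4.6.** *There is an absolute constant $c>0$ such that*
$$cT\le N(K)\le T$$
*for every product $K$ of Lorentz cones. Moreover, $N(K)/T\to1$ along every sequence of such cones with $r+\min_in_i\to\infty$.*

*Proof.* The upper bound follows from Theorem 3.3. Given $\varepsilon>0$, Proposition 4.5 provides $r_0$ such that $N(K)\ge(1-\varepsilon)T$ whenever $r\ge r_0$. For $r<r_0$, Proposition 4.4 gives the same inequality once $\min_in_i$ is large. This proves the limit. For the constant $c$, take $\varepsilon=1/2$ and note that Proposition 4.3 gives $N(K)\ge P/2\ge T/(3r_0)$ when $r<r_0$. $\square$

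**Remark 4.7.** At a regular eigenpair, the natural residual $x-\Pi_K(x-y)$, where $\Pi_K$ is the projection onto $K$, is a smooth submersion. Its zero set is locally the set of complementary pairs. The natural equation formulation of [2] therefore has a nonsingular Jacobian there. So each eigenpair constructed above is a point of local quadratic convergence for the corresponding Newton method.

## 5. SYMMETRIC TRANSFORMATIONS

On an orthant, two eigenvectors of a symmetric matrix with the same support have the same eigenvalue, since they cannot be orthogonal. This is why $P-1$ is an upper bound in the polyhedral case. On a curved factor the normal direction varies, and this restriction disappears.

**Theorem 5.1.** *If $n_1\ge3$, then*
$$\left\lfloor\frac{r-1}{\lceil\log_22r\rceil}\right\rfloor\frac{P}{4n_1}\le N_{\rm sym}(K)\le T .$$

*Proof.* The upper bound is in Theorem 3.3. Put $H=\lceil\log_22r\rceil$ and $G=\lfloor(r-1)/H\rfloor$, and assume $G\ge1$. Use small blocks for the factors $2,\dots,r$, and divide them into $G$ groups of at least $H$ blocks each.

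These blocks have $P/(2n_1)$ configurations. Since $G2^{-H}\le1/2$, at least half of them have a nonzero state in every group. We construct one symmetric matrix with $G$ regular eigenpairs for each such configuration. Lemma 2.1 then completes the proof.

On the boundary of the first factor, consider the curve
$$\hat x(\zeta)=(1+\zeta^2,\ 1-\zeta^2,\ 2\zeta,\ 0,\dots,0).$$
Each polynomial of degree at most two in $\zeta$ is a linear functional of its first three coordinates. For a small $\tau>0$ and $k=1,\dots,G$, put
$$d_k=\tau^{9G-5k+1},\qquad p_k(\zeta)=2\sqrt{d_k}\;\tau^k\zeta\,(\tau^k\zeta-1).$$
Choose $c_0,\dots,c_G\in\mathbb R^n$, supported on these three coordinates, with $c_0\cdot\hat x=1$ and $c_k\cdot\hat x=p_k$. Let $a_k$ be the sum of the $e_i$ over group $k$, and let $\Sigma={\rm diag}(1,-1,-1)$. With parameters $\beta,\beta'$ to be chosen last, define
$$A={\rm diag}(\beta\Sigma,\ \beta'I_{n_1-3},\ A_2,\dots,A_r)+c_0c_0^T+\sum_{k=1}^G\big(d_ka_ka_k^T+a_kc_k^T+c_ka_k^T\big).$$

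Fix one of the chosen configurations, and let $g_k(\lambda)$ be the sum of the gains in group $k$. By (4.4), $g_k\to h_k/\lambda$ as $\eta\downarrow0$, where $h_k\ge1/2$.

We seek eigenvectors scaled so that $x_1=\hat x(\zeta)$. Every block of group $k$ has the input $w_k=p_k+d_k\,a_k\cdot x$. As in Lemma 4.1, the equations of these blocks reduce to $t_i=\gamma_iw_k$. When $d_kg_k\neq1$, they have the unique solution
$$w_k=\frac{p_k}{1-d_kg_k},\qquad a_k\cdot x=g_kw_k. \tag{5.1}$$
Let $y_1$ be the first block of $Ax-\lambda x$, and define
$$\Phi(\lambda,\zeta)=1-2\lambda(1+\zeta^2)^2+\sum_{k=1}^G\frac{g_k(\lambda)\,p_k(\zeta)^2}{1-d_kg_k(\lambda)} .$$
Direct substitution gives $\hat x\cdot y_1=\Phi$ and $2\hat x'\cdot y_1=\partial_\zeta\Phi$. The vector $y_1$ is supported on the first three coordinates. Hence $\Phi=\partial_\zeta\Phi=0$ holds exactly when $y_1$ is a multiple of $\Sigma\hat x$.

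First replace each $g_j$ by its limit $h_j/\lambda$. Fix $k$, and substitute $\lambda=d_k\Lambda$ and $\zeta=\tau^{-k}X$. Near $(\Lambda,X)=(3h_k/4,1/2)$, the following estimates hold, also for derivatives:

- $\lambda(1+\zeta^2)^2=O(\tau^{9(G-k)+1})$;
- the $j$th summand of $\Phi$ is $O(\tau^{k-j})$ for $j<k$;
- the $j$th summand of $\Phi$ is $O(\tau^{2(j-k)})$ for $j>k$.

Thus, as $\tau\downarrow0$, the function $\Phi$ tends locally in $C^2$ to
$$1-\frac{4h_kX^2(1-X)^2}{h_k-\Lambda}.$$
At $(3h_k/4,1/2)$ this limit and its $X$-derivative vanish, while its $\Lambda$-derivative and its second $X$-derivative do not. For small $\tau$, the system $\Phi=\partial_\zeta\Phi=0$ therefore has a nearby solution with invertible Jacobian.

We check the signs at this solution. For $j<k$ we have $p_j>0$ and $\lambda>h_jd_j$. For $j\ge k$ we have $p_j<0$ and $\lambda<h_jd_j$. By (5.1), every input $w_j$ is positive.

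Fix $\tau$ so small that this holds for every $k$ and every chosen configuration, and that the $G$ values of $\lambda$ for each configuration are distinct. Then choose $\eta$ so small that these solutions and signs persist for the true gains, with $\lambda$ above all thresholds.

At each solution, $y_1=(\lambda-\mu_1)\Sigma\hat x$, where $\lambda-\mu_1$ equals $\beta$ plus a number independent of $\beta$. A large $\beta$ makes all these multiples positive. After normalization we obtain strictly complementary eigenpairs.

It remains to check regularity. The unknowns of the blocks $2,\dots,r$ are eliminated by the nonsingular equations leading to (5.1). Of the first three equations of block $1$, two are equivalent to $\Phi=\partial_\zeta\Phi=0$, and the third determines $\mu_1$. The other tail coordinates $v$ of block $1$ enter these equations only to second order. They satisfy $(\beta'-\mu_1)v=0$, which is nonsingular if $\beta'$ avoids the finitely many values of $\mu_1$. Hence all the eigenpairs are regular. $\square$

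**Remark 5.2.** Together with Proposition 4.3, the theorem gives $T/N_{\rm sym}(K)=O(n_1\log2r)$ whenever $n_1\geq3$. In particular, the symmetric maximum on $(K^2)^r$ is exactly $4^r-1$, whereas on $(K^3)^r$ it is $r^{1-o(1)}6^r$.

## 6. CONCLUSIONS

The Lorentz eigenvalue problem on a product of cones has $T$ complex solutions for a general matrix. This number bounds the spectrum of every symmetric matrix and of almost every asymmetric one. For general matrices it is attained asymptotically when the factors are numerous or all large. In particular, the small counts observed in [2] for random asymmetric matrices cannot be explained by a better worst-case estimate: already $3n-4\le N(K^n)\le3n-2$ for $n\ge3$.

Three questions remain open here. We have not determined $N(K)$ exactly. For an asymmetric matrix in the exceptional algebraic set, we bound the number of regular eigenpairs but not the whole spectrum, even when it is finite. Finally, for symmetric matrices a logarithmic gap remains when some curved factor has bounded dimension, and the gap between our bounds can be of order $r$ when all curved factors are large.
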